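# Removing Tokenization Bias for Deterministic and Stochastic Tokenizers

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model that predicts tokens gives biased next-character probabilities when its prompt is tokenized in the usual way. Phan et al. (2024) removed this bias for maximum prefix encoding (MPE) and byte-pair encoding (BPE), and later work reduced the cost to one model run per character. These methods rely on each string having one valid encoding. Under a stochastic tokenizer a string can have exponentially many, and the known exact method visits them all. We give a correction algorithm for every tokenizer. Its number of runs per character is at most the rank of a matrix determined by the tokenizer, which is one for unigram sampling. A second construction attains one run per character for MaxMatch-dropout and single-pass BPE-dropout. The algorithms are randomized, yet for an optimally trained model their output is exact with probability one. For any other model, their expected excess log-loss on characters is at most the model's excess log-loss on tokens. The rank bound is tight in the worst case, and deterministic algorithms need exponentially many runs to match the loss guarantee. Finally, for BPE with $M\ge2$ merges, the worst-case cost of a prompt of $k$ tokens is exactly $k+M$ runs.

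## 1. Introduction

Most language models (LMs) predict tokens, while their users supply and read text. The tokens of a prompt carry information that its characters do not, since they assert that no token crosses the end of the prompt. Phan et al. (2024) showed that this biases even an optimally trained LM. For MPE and BPE they recovered the character-level probabilities by summing over the valid encodings that cover the prompt. Phan et al. (2025) reduced the cost to one model run per generated character. Hayase et al. (2025) added support for BPE with pretokenization, and scored a prompt of $k$ tokens with $k+L_0$ runs. Here $L_0$ is a lookahead constant, which for plain BPE with $M$ merges and tokens of length at most $\ell$ is at most $M\ell$ (Berglund & van der Merwe, 2023).

These algorithms are fast because almost every encoding is invalid. That fails under stochastic tokenization (Kudo, 2018; Provilkov et al., 2020; Hiraoka, 2022), which is used to make models more robust (Steger et al., 2026). There, every encoding may occur in training. The exact method of Vieira et al. (2024) still applies, but it takes $2^{O(n)}$ runs on $n$ characters. Its pruned and sampled versions give up exactness (Snæbjarnarson et al., 2026a,b). Hayase et al. (2025) list the extension to Unigram and BPE-dropout as future work.

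In this work we show that the correction can be cheap however many encodings are valid. Two encodings of a prompt differ in what they reveal about its continuation, and these differences often span a space of small dimension. A few randomly chosen encodings, suitably weighted, can then replace all the others. Our contributions are the following.

- We extend exact correction to **every tokenizer**. The number of runs per character is at most the rank of the tokenizer. The rank is one for MPE, BPE and unigram sampling, and at most $s$ for an $s$-state tokenizer (Theorem 3.2 and Proposition 3.3).
- We prove that the correction **does not amplify the error** of an imperfect model, as measured by expected excess log-loss (Theorem 3.2).
- We obtain **one run per character under dropout**. For a single BPE prompt, with or without single-pass dropout, we improve the worst-case bound $k+M\ell$ to $k+M$ (Theorem 3.7).
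- We show that the rank bound and the bound $k+M$ are **tight**, and that randomization saves an exponential factor (Section 4).

## 2. Problem Setup

We first fix a setting that covers deterministic and stochastic tokenizers. We then show that randomizing the tokenizer does not remove the bias.

### 2.1. Notations and Setup

**String Notations.** The finite alphabet $\mathcal A$ contains an end symbol $\dashv$. A *prompt* is a string without $\dashv$, and a *text* is a prompt followed by $\dashv$. We write $x_1^n=x_1\cdots x_n$. The set of texts that begin with $u$ is $\mathcal S(u)$, and the empty string is $\varepsilon$.

**Tokenization Setting.** The vocabulary $\mathcal V\supseteq\mathcal A$ is finite. Each token decodes to a nonempty string of length at most $\ell$, and $\dashv$ occurs in no token other than itself. An *encoding* is a token sequence $e$ that decodes to a prompt or a text. In the second case it is *complete*. We put $\|e\|=|\mathrm{decode}(e)|$ and denote the empty encoding by $\emptyset$.

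A *tokenizer* $Q$ assigns to each text $x$ a probability distribution on the encodings that decode to $x$. For any encoding $e$, we write $Q(e\mid x)$ for the probability that the encoding of $x$ begins with $e$. For a deterministic tokenizer all these probabilities are $0$ or $1$.

**Tokenized LMs.** A model specifies a distribution $P_\theta(\cdot\mid e)$ on $\mathcal V$ for each incomplete encoding $e$. One *run* returns this distribution at one $e$. The product of the conditional probabilities along $e$ is $P_\theta(e)$. Arithmetic on real numbers is taken to be exact.

Let $P$ be the data distribution on texts, and write $P(u)=P(\mathcal S(u))$. The tokenized data have prefix probabilities
$$P_{\rm gt}(e)=\sum_x P(x)\,Q(e\mid x).$$
The model is *optimal for $P$* if $P_\theta(e)=P_{\rm gt}(e)$ for all $e$. In general, its *excess log-loss* is
$$\Delta=\sum_{f\text{ complete}}P_{\rm gt}(f)\log\frac{P_{\rm gt}(f)}{P_\theta(f)}.$$

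### 2.2. Sampling Bias under Stochastic Tokenization

The next definition extends the one of Phan et al. (2024; 2025) to stochastic tokenizers.

**Definition 2.1.** (Valid and Cover Encodings) An encoding $e$ is *valid* if $Q(e\mid x)>0$ for some text $x$. Let $u$ be a prompt or text of length $n\ge1$. Then $\mathrm{cover}(u)$ is the set of valid encodings $c=et$, with last token $t$, such that $\|e\|<n\le\|c\|$ and $\mathrm{decode}(c)$ begins with $u$. We set $\mathrm{cover}(\varepsilon)=\{\emptyset\}$.

For $x\in\mathcal S(u)$, the random encoding of $x$ begins with exactly one member of $\mathrm{cover}(u)$. An optimal model therefore satisfies the cover identity
$$P(u)=\sum_{c\in\mathrm{cover}(u)}P_\theta(c).\tag{1}$$

**Example.** Let $AA$ be the only token longer than one character. Scan the text from left to right, and skip each possible merge of $A,A$ with probability $p\in(0,1)$. The prompt $AA$ has three cover encodings, to which an optimal model assigns
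$$\begin{aligned}P_\theta([AA])&=(1-p)P(AA),\\ P_\theta([A,AA])&=p(1-p)P(AAA),\\ P_\theta([A,A])&=pP(AA)-p(1-p)P(AAA).\end{aligned}$$
Suppose $\alpha=P(A\mid AA)\in(0,1)$. When prompted with $[A,A]$, the model continues with the character $A$ with probability $p\alpha/(1-(1-p)\alpha)<\alpha$. So the bias persists. Moreover, for the prompt $A^n$ the number of terms in (1) grows like the Fibonacci numbers.

**Definition 2.2.** (Corrector) A *corrector* is a possibly randomized algorithm that reads a text one character at a time. After reading each prompt $u$, including $\varepsilon$, it outputs a distribution $q(\cdot\mid u)$ on $\mathcal A$. It knows $Q$, does not know $P$, and accesses the model only through runs. It is *exact* if $q(\cdot\mid u)=P(\cdot\mid u)$ almost surely whenever the model is optimal for $P$ and $P(u)>0$. For a text $x$ we write $q(x)=\prod_{n<|x|} q(x_{n+1}\mid x_1^n)$.

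**Remark 1.** Under a deterministic tokenizer, every distribution on valid complete encodings is optimal for some $P$. Under a stochastic tokenizer, optimality also fixes the ratios between different encodings of the same text, and masking invalid tokens does not enforce this. We therefore need a guarantee for non-optimal models as well as exactness.

## 3. Alleviating Sampling Bias for Every Tokenizer

We bound the cost of the correction by the following quantity.

**Definition 3.1.** (Rank) For a prompt $u$, let $r(u)$ be the rank of the matrix $[Q(e\mid x)]$ whose rows are the valid encodings $e$ with $\mathrm{decode}(e)=u$ and whose columns are the texts $x\in\mathcal S(u)$.

**Theorem 3.2.** (Bias Correction) *For every tokenizer there is a corrector that, after reading $u$, makes at most $r(u)$ new runs, computes numbers $\hat P(ua)\ge0$ for all $a\in\mathcal A$, and outputs $q(a\mid u)\propto\hat P(ua)$. It has the following properties, where $\mathbb E$ is over its own randomness.*

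1. *(Exactness.) If the model is optimal for $P$, then $\hat P(ua)=P(ua)$ almost surely.*
2. *(Unbiasedness.) For every model, $\mathbb E\,\hat P(ua)=\sum_{c\in\mathrm{cover}(ua)}P_\theta(c)$.*
3. *(Loss bound.) For every model and every text $x$,*
$$\mathbb E\,[-\log q(x)]\le\sum_{f\in\mathrm{cover}(x)}Q(f\mid x)\log\frac{Q(f\mid x)}{P_\theta(f)}.\tag{2}$$
*Consequently, for every data distribution $P$,*
$$\sum_xP(x)\,\mathbb E\log\frac{P(x)}{q(x)}\le\Delta.\tag{3}$$

*Proof.* Combine Propositions 3.5 and 3.6 below. ∎

When all encodings are valid, the sum in property 2 is the probability that the model's own output begins with $ua$. No exact corrector can improve the factor $1$ in front of $\Delta$: if the model is optimal for a different distribution $P'$, both sides of (3) equal $D_{\rm KL}(P\|P')$.

We call $Q$ an *$s$-state tokenizer* if there are nonnegative $s\times s$ matrices $B_t$ and nonnegative vectors $\mu,\nu$ such that, for every encoding $t_1\cdots t_k$ of a text $x$,
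$$Q(t_1\cdots t_k\mid x)=\mu^\top B_{t_1}\cdots B_{t_k}\nu\,/\,Z(x),$$
where $Z(x)>0$ is the normalizing constant. Unigram sampling over the full lattice (Kudo, 2018) has $s=1$. A deterministic tokenizer is $s$-state if its set of outputs is accepted by an unambiguous automaton with $s$ states.

**Proposition 3.3.** (Ranks of Common Tokenizers)

1. *For MPE and BPE, $r(u)=1$.*
2. *For an $s$-state tokenizer, $r(u)\le s$. A corrector with properties 1–3 can be implemented with at most $s$ runs and $\mathrm{poly}(s,\ell,|\mathcal V|)$ arithmetic operations per character.*
3. *Suppose the text is cut after each delimiter character, and the pieces are encoded independently by an arbitrary random rule. Then $r(u)$ is at most the number of encodings of the part of $u$ after its last delimiter.*

*Proof.* See Appendix C. ∎

The method has two parts. We first refactor (1) as a randomly weighted sum and identify the conditions on the weights that give properties 1–3. We then construct such weights with few nonzero entries.

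### 3.1. Refactoring with Balanced Weights

Let $u$ be a prompt of length $n$. Each $c=et\in\mathrm{cover}(ua)$ has a unique prefix $\pi(c)$ in $\mathrm{cover}(u)$. It is $e$ if $\|e\|=n$, and $c$ itself otherwise. For $x\in\mathcal S(ua)$ and $c'\in\mathrm{cover}(u)$, splitting an event into disjoint cases gives
$$Q(c'\mid x)=\sum_{c\in\mathrm{cover}(ua):\ \pi(c)=c'}Q(c\mid x).\tag{4}$$

**Definition 3.4.** (Balanced Weights) Consider a procedure that reads the input and, after reading $u$, draws weights $\lambda_u(c)\ge0$ for $c\in\mathrm{cover}(u)$, starting from $\lambda_\varepsilon(\emptyset)=1$. Let $\mathcal F_n$ denote its random choices up to and including those for the $n$-th character. The weights are *balanced* if, almost surely,
$$\sum_{c\in\mathrm{cover}(u)}\lambda_u(c)\,Q(c\mid x)=1\quad\text{for all }x\in\mathcal S(u),\tag{B}$$
$$\mathbb E[\lambda_{ua}(c)\mid\mathcal F_{|u|}]=\lambda_u(\pi(c))\quad\text{for all }c\in\mathrm{cover}(ua).\tag{U}$$

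Condition (B) says that every continuation of $u$ is counted with total weight one. Condition (U) implies that every cover encoding has expected weight one. Neither condition involves the model or the data. The constant weights $\lambda\equiv1$ are balanced, and they give (1).

### 3.2. Balanced Cover Correction Algorithm

> **Algorithm 1** (Balanced Cover Correction). After reading $u$, the algorithm holds a list of the $c\in\mathrm{cover}(u)$ with $\lambda_u(c)>0$, together with $\lambda_u(c)$ and $P_\theta(c)$.
>
> 1. *Run step.* Run the model at every listed $e$ with $\mathrm{decode}(e)=u$.
> 2. *Prediction step.* For each $a\in\mathcal A$, compute
> $$\hat P(ua)=\sum_{c\in\mathrm{cover}(ua)}\lambda_u(\pi(c))\,P_\theta(c).$$
> Output $q(a\mid u)=\hat P(ua)/\sum_b\hat P(ub)$, or the uniform distribution if the denominator is zero.
> 3. *Update step.* Read the next character $a$, draw $\lambda_{ua}$, and form the new list.

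**Proposition 3.5.** *With any balanced weights, Algorithm 1 needs no runs other than those of its run step, and it has properties 1–3 of Theorem 3.2.*

*Proof.* See Appendix B. ∎

**Proposition 3.6.** *Every tokenizer has balanced weights such that, for every prompt $u$, at most $r(u)$ encodings $e$ with $\mathrm{decode}(e)=u$ have $\lambda_u(e)>0$.*

*Proof.* See Appendix C. ∎

The idea is that more than $r(u)$ rows $Q(e\mid\cdot)$ must be linearly dependent. Moving the weights along a dependence preserves (B). We move until one weight vanishes, and choose the direction at random so that the mean is preserved. For MPE and BPE no move is ever needed, so all weights equal one and we recover the correction of Phan et al. (2024; 2025).

**Remark 2.** The weights also give exact completions. Choose $c\in\mathrm{cover}(u)$ with probability proportional to $\lambda_u(c)P_\theta(c)$, and continue by ordinary token sampling. For an optimal model, (B) shows that $x\in\mathcal S(u)$ is produced with probability $\sum_c\lambda_u(c)P(x)Q(c\mid x)/P(u)=P(x)/P(u)$.

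### 3.3. Correction for Dropout Tokenizers

Under dropout, the chance that a boundary survives depends on the tokens before it, so the rank can exceed one. A different choice of weights still gives one run per character.

Fix $p\in[0,1)$. For each position $j\ge1$ and each $t\in\mathcal V\setminus\mathcal A$, let $\omega(j,t)$ be an independent coin that equals $0$ with probability $p$ and $1$ otherwise. It decides whether $t$ may be formed with its last character at position $j$. Each scheme below defines $\mathrm{encode}_\omega$ on prompts and texts.

**MaxMatch-dropout** (Hiraoka, 2022). Tokens are distinct strings. Starting after position $i$, take the longest matching token $t$ such that $t\in\mathcal A$ or $\omega(i+\|t\|,t)=1$, and repeat. For $p=0$ this is MPE.

**Single-pass BPE-dropout.** The tokens outside $\mathcal A$ are $v_1,\dots,v_M$. The token $v_m$ is the merge of $v_m^L$ and $v_m^R$, each of which is a character or an earlier token. Start from single characters and perform stages $m=1,\dots,M$. Stage $m$ scans from left to right. It merges an adjacent pair $v_m^L,v_m^R$ ending at position $j$ if $\omega(j,v_m)=1$, and otherwise advances by one token. For $p=0$ this is BPE.

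The original algorithm of Provilkov et al. (2020) differs from the single-pass one in that it retries dropped merges. When it is applied word by word, it falls under part 3 of Proposition 3.3. The next theorem does not cover it.

**Theorem 3.7.** (Dropout) *For MaxMatch-dropout and single-pass BPE-dropout, there is a corrector with properties 1–3 of Theorem 3.2 that makes one run per character and takes polynomial time.*

*Suppose that only its numbers $\hat P(ua)$, $a\in\mathcal A$, at a single prompt $u$ are wanted. Let $k$ be the number of tokens in $\mathrm{encode}_\omega(u)$, where $\omega$ denotes the coins drawn by the corrector. Then $k+1$ runs in total suffice for MaxMatch-dropout, and $k+M$ runs suffice for BPE-dropout with $M\ge1$ merges.*

*Proof.* See Appendix D. ∎

The corrector draws the coins of position $n$ when it reads the $n$-th character. Let $G(c)$ be the event that $\mathrm{encode}_\omega(\mathrm{decode}(c))=c$. The weights are
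$$\lambda_u(c)=\frac{\Pr[G(c)\mid\mathcal F_{|u|}]}{\Pr[G(c)]}.\tag{5}$$
Consider the prompt $AA$ from Section 2.2. If the coin at position $2$ is $1$, then $[AA]$ has weight $1/(1-p)$. Otherwise $[A,A]$ and $[A,AA]$ each have weight $1/p$. The remaining weights are zero, and in both cases the weighted sum is exactly $P(AA)$.

## 4. Lower Bounds

The first result shows that the rank bound and the BPE bound are tight, even against adaptive randomized algorithms.

**Theorem 4.1.** (Tightness)

1. *For each $\rho\ge1$ there is a tokenizer with $r(u)\le\rho$ for all $u$, and an optimal model, such that for every $n>\rho$, every exact corrector almost surely makes at least $\rho(n-\rho)$ runs on some prompt of length $n$.*
2. *For all $k\ge1$ and $M\ge2$ there are a BPE tokenizer with $M$ merges, a prompt $u$ of $k$ tokens, and an optimal model with the following property. Any algorithm that almost surely returns $(P(ua))_{a\in\mathcal A}$ for all optimal models almost surely makes at least $k+M$ runs on this one.*

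*Proof.* See Appendix E. ∎

The second result shows that the randomness in Algorithm 1 cannot be removed. It applies in particular to beam summing with any deterministic pruning rule.

**Theorem 4.2.** (Randomness Is Necessary) *Consider either dropout scheme with $\mathcal V=\{a,b,ab,\dashv\}$ and $p=1/2$. Suppose that a deterministic corrector satisfies*
$$\sum_xP(x)\log\frac{P(x)}{q(x)}\le C\Delta$$
*for every $P$ and every model. Then for each $m\ge1$ there is a model on which it makes at least $2^m/C$ runs before it outputs $q(\cdot\mid(ab)^m)$.*

*Proof.* See Appendix E. ∎

On the same prompt, Theorem 3.7 achieves $C=1$ in expectation with $2m+1$ runs.

## 5. Conclusion

Tokenization bias can be removed exactly for any tokenizer, at a cost per character bounded by its rank. For unigram sampling, MaxMatch-dropout and single-pass BPE-dropout, this takes one run per character, as it does for deterministic BPE. For a non-optimal model, the output need not equal the model's own character-level marginal, and the guarantees are unbiased prefix estimates and the loss bound. For a general tokenizer we bound only the number of runs, and the remaining computation may be expensive. Our bound for BPE-dropout with retries can be exponential in the length of the current word, and we do not know whether this is necessary.

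## A. Related Work

**Tokenization Bias.** Valid encodings, cover encodings and identity (1) are due to Phan et al. (2024). Phan et al. (2025) state the identity for all deterministic tokenizers and update the cover one character at a time for MPE and BPE. Algorithm 1 is a weighted version of their update. At $p=0$, the single-prompt algorithm of Theorem 3.7 evaluates the valid covering tree of Hayase et al. (2025). Our contribution in that case is the exact worst-case count. Its proof adapts the lookahead argument of Berglund & van der Merwe (2023), counting token boundaries rather than characters.

**Marginalizing over Encodings.** Geh et al. (2024) show that marginalizing an arbitrary autoregressive model over encodings is computationally hard. Cao & Rimell (2021) and Chirkova et al. (2023) estimate the marginal of a complete text by importance sampling. With $f\sim Q(\cdot\mid x)$, the estimator $P_\theta(f)/Q(f\mid x)$ is exact for an optimal model, and the mean of its negative logarithm is the right side of (2). However, it needs the whole text and gives no next-character distribution. Theorem 3.2 achieves this value or better with normalized predictions made online. Vieira et al. (2024) and Snæbjarnarson et al. (2026a) treat prefixes by enumeration and pruning. Snæbjarnarson et al. (2026b) make the pruning unbiased by sampling without replacement, so an estimator with property 2 alone was already known.

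**Related Algorithms.** Lemma C.1 is a known randomized form of Carathéodory's theorem. Its random walk is that of the cube method (Deville & Tillé, 2004). The deterministic version is known as recombination (Litterer & Lyons, 2012) and has been used in filtering (Lee & Lyons, 2015). We apply it to the functions $Q(e\mid\cdot)$, for which it causes no error under any optimal model. Applying Jensen's inequality to an unbiased particle estimate is standard in variational inference (Maddison et al., 2017).

## B. Proof of Proposition 3.5

**Runs.** Suppose the list for $u$ is available, and let $c\in\mathrm{cover}(ua)$ have $\lambda_u(\pi(c))>0$. If $\pi(c)=c$, then $P_\theta(c)$ is already in the list. Otherwise $c=et$, where $e$ is listed and decodes to $u$. The run step then gives $P_\theta(c)=P_\theta(e)P_\theta(t\mid e)$. So $\hat P(ua)$ can be computed.

By (U) and nonnegativity, $\lambda_{ua}(c)>0$ implies $\lambda_u(\pi(c))>0$ almost surely. The next list therefore requires no further runs.

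**Exactness.** Let the model be optimal for $P$. If $c\in\mathrm{cover}(ua)$, then $Q(c\mid x)=0$ for $x\notin\mathcal S(ua)$. Using (4) and then (B),
$$\begin{aligned}\hat P(ua)&=\sum_{x\in\mathcal S(ua)}P(x)\sum_{c\in\mathrm{cover}(ua)}\lambda_u(\pi(c))\,Q(c\mid x)\\&=\sum_{x\in\mathcal S(ua)}P(x)\sum_{c'\in\mathrm{cover}(u)}\lambda_u(c')\,Q(c'\mid x)=P(ua).\end{aligned}$$

**Unbiasedness.** By (U) and induction on $|u|$, we have $\mathbb E\lambda_u(c)=1$ for all $c\in\mathrm{cover}(u)$. Property 2 follows by linearity.

**Loss Bound.** Fix a text $x$ of length $N$. The set $\mathrm{cover}(x)$ consists of the finitely many complete encodings $f$ with $Q(f\mid x)>0$. If one of them has $P_\theta(f)=0$, the right side of (2) is infinite. So we may assume that
$$\delta=\min_{f\in\mathrm{cover}(x)}\frac{P_\theta(f)}{Q(f\mid x)}>0.$$
For $0\le n\le N$ put
$$R_n=\sum_{c\in\mathrm{cover}(x_1^n)}\lambda_{x_1^n}(c)P_\theta(c),$$
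so that $R_0=1$. For $n<N$ we claim that
$$\mathbb E[R_{n+1}\mid\mathcal F_n]=\hat P(x_1^{n+1}),\qquad \sum_{b\in\mathcal A}\hat P(x_1^nb)\le R_n.\tag{6}$$

The equality follows from (U). For the inequality, group the terms by $c'=\pi(c)$. If $\|c'\|>n$, the only term is $c=c'$, and it occurs for one $b$. If $\|c'\|=n$, the terms are the valid encodings $c't$. Each occurs for one $b$, and their probabilities sum to at most $P_\theta(c')$. This proves (6).

Next we check integrability. For any encoding $c$, summing over the $f\in\mathrm{cover}(x)$ that begin with $c$ gives
$$P_\theta(c)\ge\sum_fP_\theta(f)\ge\delta\,Q(c\mid x).$$
Hence $R_n\ge\delta$ by (B). By (6), $\mathbb ER_n\le1$ and $\delta\le\hat P(x_1^{n+1})\le R_n$. All logarithms below are therefore integrable.

By (6) and the conditional Jensen inequality,
$$\log q(x_{n+1}\mid x_1^n)\ \ge\ \log\hat P(x_1^{n+1})-\log R_n\ \ge\ \mathbb E[\log R_{n+1}\mid\mathcal F_n]-\log R_n.$$
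Taking expectations and summing over $n<N$ gives $\mathbb E\log q(x)\ge\mathbb E\log R_N$.

By (B), the numbers $\lambda_x(f)Q(f\mid x)$ form a probability distribution on $\mathrm{cover}(x)$. A second application of Jensen's inequality yields
$$\log R_N=\log\sum_f\lambda_x(f)Q(f\mid x)\frac{P_\theta(f)}{Q(f\mid x)}\ \ge\ \sum_f\lambda_x(f)Q(f\mid x)\log\frac{P_\theta(f)}{Q(f\mid x)}.$$
Since $\mathbb E\lambda_x(f)=1$, this proves (2).

To obtain (3), add $\log P(x)$ to both sides of (2), multiply by $P(x)$, and sum over the texts with $P(x)>0$. Here we use $P_{\rm gt}(f)=P(x)Q(f\mid x)$ for $f\in\mathrm{cover}(x)$. The negative parts of both sums are finite, because $\log z\le z$, $\sum_x\mathbb E\,q(x)\le1$ and $\sum_fP_\theta(f)\le1$. ∎

## C. Proof of Propositions 3.6 and 3.3

**Lemma C.1.** *Let $h_1,\dots,h_m$ be nonzero, nonnegative functions on a common set, spanning a space of dimension at most $r$. For every $w\in[0,\infty)^m$ there is a random $w'\in[0,\infty)^m$ with at most $r$ nonzero entries such that $\mathbb Ew'=w$ and, always, $\sum_iw_i'h_i=\sum_iw_ih_i$.*

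*Proof.* Suppose $w$ has more than $r$ nonzero entries. Choose $z\ne0$, supported on these entries, with $\sum_iz_ih_i=0$. Since the $h_i$ are nonzero and nonnegative, $z$ has entries of both signs. Hence
$$\alpha=\max\{\tau:w+\tau z\ge0\},\qquad\beta=\max\{\tau:w-\tau z\ge0\}$$
are positive and finite. Replace $w$ by $w+\alpha z$ with probability $\beta/(\alpha+\beta)$, and by $w-\beta z$ otherwise. This preserves the mean of $w$ and the function $\sum_iw_ih_i$, and it strictly shrinks the support. At most $m$ repetitions are needed. ∎

**Proof of Proposition 3.6.** At $u=\varepsilon$, condition (B) holds and $r(\varepsilon)=1$. Suppose that $\lambda_u$ satisfies (B) and that the next character is $a$. Put $w(c)=\lambda_u(\pi(c))$ for $c\in\mathrm{cover}(ua)$. By (4), the weights $w$ satisfy (B) at $ua$.

If $a={\dashv}$, set $\lambda_{ua}=w$. Otherwise, apply Lemma C.1, with fresh randomness, to the weights of those $c$ that decode exactly to $ua$. Use the functions $h_c=Q(c\mid\cdot)$ on $\mathcal S(ua)$. They are nonnegative, they are nonzero because $c$ is valid, and they span a space of dimension $r(ua)$. Leave the other weights unchanged, and call the result $\lambda_{ua}$.

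The preserved sum gives (B), and the preserved mean gives (U). At most $r(ua)$ encodings of $ua$ keep a positive weight. ∎

**Proof of Proposition 3.3.**

*(Part 1.)* For MPE and BPE, the only valid encoding of a prompt $u$ is $\mathrm{encode}(u)$. This was shown by Phan et al. (2024), and it also follows from Appendix D.1 with $p=0$. So the matrix has one row, and that row is nonzero.

*(Part 2.)* Write $B_e$ for the product of the matrices along $e$. If $\mathrm{decode}(e)=u$ and $uy$ is a text, then
$$Q(e\mid uy)=(\mu^\top B_e)\cdot\frac1{Z(uy)}\sum_{g:\ \mathrm{decode}(g)=y}B_g\nu.\tag{7}$$
The matrix thus factors through $\mathbb R^s$, and $r(u)\le s$.

For the implementation, call a state $i$ *useful* if $(B_g\nu)_i>0$ for some complete encoding $g$. A graph search finds the useful states. Let $h_e$ be the restriction of $\mu^\top B_e$ to them. By (7), an incomplete $e$ is valid exactly when $h_e\ne0$. Also by (7), preserving $\sum_ew(e)h_e$ preserves $\sum_ew(e)Q(e\mid\cdot)$. We may therefore use the vectors $h_e$ in the proof of Proposition 3.6.

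At most $s$ encodings then survive at each position. Every listed nonempty encoding extends, by one token, a survivor from one of the preceding $\ell$ positions. So the list has at most $s\ell|\mathcal V|$ entries. Storing $\mu^\top B_e$ with each entry and finding dependences by Gaussian elimination gives the stated cost.

*(Part 3.)* Write $u=u'u''$, where $u''$ is the part after the last delimiter. Each valid encoding of $u$ splits as $e'e''$, with $\mathrm{decode}(e')=u'$. By independence, $Q(e'e''\mid x)$ is a factor depending only on $e'$ times a factor depending only on $e''$ and $x$. Rows with the same $e''$ are therefore proportional. ∎

## D. Proof of Theorem 3.7

### D.1. Factorization

**Lemma D.1.** *For both dropout schemes, $G(e)$ is the event that certain distinct coins at positions at most $\|e\|$ take prescribed values. If $e$ is a prefix of an encoding $f$, then $G(f)=G(e)\cap H$, where $H$ depends only on coins at positions greater than $\|e\|$.*

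*Proof.* *(MaxMatch-dropout.)* The event $G(e)$ holds exactly when each token $t$ of $e$, starting after position $i$, satisfies two conditions:

- either $t\in\mathcal A$ or $\omega(i+\|t\|,t)=1$;
- $\omega(i+\|t'\|,t')=0$ for every longer token $t'$ that matches $\mathrm{decode}(e)$ after position $i$.

The index of a coin determines both the token and its starting position, so these coins are distinct. Among the conditions for $f$, those at positions at most $\|e\|$ are precisely the conditions for $e$.

*(BPE-dropout.)* Let $e^{(m)}$ be obtained from $e$ by repeatedly splitting all tokens $v_j$ with $j>m$. Thus $e^{(0)}$ consists of characters and $e^{(M)}=e$. The input of stage $m$ can be recovered from its output by splitting every $v_m$. Hence $G(e)$ holds exactly when, for every $m$, stage $m$ maps $e^{(m-1)}$ to $e^{(m)}$.

Consider the adjacent pairs $v_m^L,v_m^R$ in $e^{(m-1)}$ whose left member begins a token of $e^{(m)}$. By induction along the scan, stage $m$ produces $e^{(m)}$ exactly when each such pair has coin $1$ if it forms one token of $e^{(m)}$, and coin $0$ otherwise.

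Different pairs in one stage end at different positions, so the coins are distinct. Since $e^{(m)}$ is a prefix of $f^{(m)}$ for every $m$, the conditions for $f$ at positions at most $\|e\|$ are precisely those for $e$. ∎

For a complete encoding $f$ of $x$ we have $Q(f\mid x)=\Pr[G(f)]$. By the lemma, every valid $c$ has $\Pr[G(c)]>0$, so (5) is well defined. Conversely, $G(c\,{\dashv})=G(c)$ for incomplete $c$, so $\Pr[G(c)]>0$ implies that $c$ is valid.

### D.2. One Run per Character

Here $\mathcal F_n$ is generated by the coins at positions at most $n$. Let $|u|=n$, let $c\in\mathrm{cover}(u)$, and let $f$ be any encoding that begins with $c$. Write $G(f)=G(c)\cap H$ as in Lemma D.1. Since $\|c\|\ge n$, the event $H$ is independent of $G(c)$ and $\mathcal F_n$ jointly. Therefore
$$\Pr[G(f)\mid\mathcal F_n]=\Pr[G(c)\mid\mathcal F_n]\,\Pr[H]=\lambda_u(c)\,\Pr[G(f)].\tag{8}$$

For $x\in\mathcal S(u)$, the events $G(f)$ with $f\in\mathrm{cover}(x)$ partition the probability space up to a null set. Sum (8) over these $f$, grouping them by their prefix $c\in\mathrm{cover}(u)$. This gives $1=\sum_c\lambda_u(c)Q(c\mid x)$, which is (B).

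For $f\in\mathrm{cover}(ua)$, apply (8) with $c=\pi(f)$. By the tower property,
$$\mathbb E[\lambda_{ua}(f)\mid\mathcal F_n]=\frac{\Pr[G(f)\mid\mathcal F_n]}{\Pr[G(f)]}=\lambda_u(\pi(f)),$$
which is (U). So the weights are balanced, and Proposition 3.5 applies.

If $\mathrm{decode}(e)=u$, then $G(e)$ is determined by $\mathcal F_n$, and it holds only for $e=\mathrm{encode}_\omega(u)$. The run step therefore makes one run. It follows that the list has at most $\ell|\mathcal V|$ entries. Each weight is either zero or a ratio of products of factors $p$ and $1-p$, which Lemma D.1 lets us compute in polynomial time.

### D.3. A Single Prompt

The weights do not depend on the model. We can thus draw the coins up to $n=|u|$ and compute the weights before making any run. It then suffices to run the model at the proper prefixes of those $c\in\mathrm{cover}(ua)$, $a\in\mathcal A$, that have $\lambda_u(\pi(c))>0$.

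For such a $c$, (8) gives $\Pr[G(c)\mid\mathcal F_n]>0$. Hence $c=\mathrm{encode}_{\omega'}(uy)$ for some string $y$ and some coins $\omega'$ that agree with $\omega$ up to position $n$. We call any computation of this form a *continuation*, and we allow $y=\varepsilon$.

A proper prefix $e$ of $c$ has $i=\|e\|\le n$. By Lemma D.1, it equals $\mathrm{encode}_\omega(u_1^i)$, so it is determined by $i$. The number of runs is therefore at most $|I|$, where $I\subseteq\{0,\dots,n\}$ is the set of positions that are token boundaries in the output of some continuation. Note that $\mathrm{encode}_\omega(u)$ has $k+1$ boundaries, counting $0$ and $n$.

**MaxMatch-dropout.** Suppose a token chosen in a continuation ends at or before position $n$. It is the longest available match in $uy$ from its starting point, and so also the longest in $u$. By induction, every $i\in I$ is a boundary of $\mathrm{encode}_\omega(u)$. Hence $|I|\le k+1$.

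**BPE-dropout.** We define encodings $g_0,\dots,g_M$ such that $g_m$ is a prefix of the token sequence after stage $m$ in every continuation. Let $g_0$ be the characters of $u$. To obtain $g_m$, apply stage $m$ to $g_{m-1}$ alone, and then delete the last token if it equals $v_m^L$.

The prefix property follows by induction. All pairs inside $g_{m-1}$ use coins at positions at most $n$, so every continuation treats them in the same way. The only other merge that can involve $g_{m-1}$ joins a final unmerged $v_m^L$ to the token on its right, and such a $v_m^L$ has been deleted.

Put $n_m=\|g_m\|$, so that $n=n_0\ge n_1\ge\dots\ge n_M$. If $n_m<n_{m-1}$, then positions $n_m+1,\dots,n_{m-1}$ form a single token after stage $m-1$ in every continuation. Later stages create no boundaries. So each $i\in I$ is either a boundary of $g_M$ or one of $n_0,\dots,n_M$.

Taking $y=\varepsilon$ shows that the boundaries of $g_M$, including $n_M$, are boundaries of $\mathrm{encode}_\omega(u)$. So is $n_0$. Only $n_1,\dots,n_{M-1}$ remain, and therefore $|I|\le(k+1)+(M-1)=k+M$. ∎

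## E. Proof of the Lower Bounds

### E.1. Proof of Theorem 4.1

Both parts use a deterministic tokenizer and a model that is optimal for a distribution $P$ giving positive probability to every text.

Suppose $et$ and $et'$ are valid, with $t\neq t'$. Move a small amount of probability from $t$ to $t'$ in $P_\theta(\cdot\mid e)$. This rescales the probabilities of the complete encodings through $et$ and $et'$ and preserves their total. Valid complete encodings correspond bijectively to texts, so the new model is optimal for another distribution $P'$ of full support.

Suppose the required answers under $P$ and $P'$ differ. Then an algorithm that is almost surely correct on both models must almost surely run the original model at $e$. Indeed, for every choice of its randomness for which it does not, it gives the same answer on both models. It therefore suffices to exhibit enough such $e$.

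*(Part 1.)* Let $\mathcal A=\{a,b,\dashv\}$ and $\mathcal V=\mathcal A\cup\{aa\}$. Encode every text character by character, with one exception. If $x$ begins with $a^{\rho+1}$, merge positions $j$ and $j+1$, where $j=1+(|x|\bmod\rho)$.

A prompt that begins with $a^{\rho+1}$ has $\rho$ valid encodings. The prompt $a^i$ with $1\le i\le\rho$ has $i$, and every other prompt has one. Hence $r(u)\le\rho$ for all $u$.

For $\rho<i\le n$ and $1\le j\le\rho$, let $e_{i,j}$ be the encoding of $a^i$ with its merge at $j$. Both $e_{i,j}a$ and $e_{i,j}b$ are valid, since the rest of the text can have any length. Also $P(a^i)=\sum_jP_\theta(e_{i,j})$. Moving probability from $a$ to $b$ at $e_{i,j}$ leaves $P(a^i)$ unchanged and lowers $P(a^{i+1})$, so it changes $P(a\mid a^i)$. An exact corrector reading $a^n$ must therefore run the model at all $\rho(n-\rho)$ encodings $e_{i,j}$.

*(Part 2.)* Let $\mathcal A=\{a_1,\dots,a_M,b,\dashv\}$, with merges
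$$v_1=(a_1,b),\qquad v_2=(a_2,a_1),\qquad v_j=(a_j,v_{j-1})\quad(3\le j\le M).$$
The prompt $u=b^{k-1}a_M\cdots a_1$ has the encoding $e^*=[b,\dots,b,v_M]$, which has $k$ tokens. In every text that begins with $ub$, the first merge consumes the $a_1$ of $u$. The encoding of such a text thus begins with
$$c=[b,\dots,b,a_M,\dots,a_2,v_1],$$
which has $k+M-1$ tokens. For every optimal model we get $P(ub)=P_\theta(c)$ and $P(u\,{\dashv})=P_\theta(e^*{\dashv})$.

Each of the $k+M-1$ proper prefixes of $c$ can validly be followed both by its next token in $c$ and by $\dashv$. Moving probability between these two tokens changes $P(ub)$. Likewise, $e^*$ can be followed by $\dashv$ and by $a_1$, and moving probability between these changes $P(u\,{\dashv})$. Since $e^*$ is not a prefix of $c$, we have found $k+M$ distinct encodings at which the model must be run. ∎

### E.2. Proof of Theorem 4.2

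Let $u=(ab)^m$, and let $E$ be the set of its $2^m$ encodings. For each of the two texts $u\,{\dashv}$ and $ub\,{\dashv}$, the tokenizer outputs a uniformly random member of $E$, followed by the remaining characters.

Define a model $\theta_0$ that first generates a uniformly random member of $E$. After any $e\in E$ it outputs $\dashv$ or $b$, each with probability $1/2$. At all remaining encodings it outputs $\dashv$.

Execute the corrector on $\theta_0$ until it outputs $q(\cdot\mid u)$, and let $K\subseteq E$ be the set of members of $E$ at which it ran the model. Choose $\sigma\in\{\dashv,b\}$ with $q(\sigma\mid u)\le1/2$. Let $x$ be the one of the two texts that begins with $u\sigma$, and let $P$ be the point mass at $x$.

Let $\theta$ agree with $\theta_0$, except that it outputs $\sigma$ with probability one after each $e\in E\setminus K$. The corrector is deterministic and receives the same answers from $\theta$ as from $\theta_0$. It therefore outputs the same $q(\cdot\mid u)$, and so $\log(P(x)/q(x))\ge\log2$.

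On the other hand, $P_\theta$ equals $P_{\rm gt}$ on the complete encodings of $x$ that pass through $E\setminus K$, and it equals $P_{\rm gt}/2$ on those that pass through $K$. Hence $\Delta=|K|\,2^{-m}\log2$. The assumed guarantee gives $\log2\le C\,|K|\,2^{-m}\log2$, that is, $|K|\ge2^m/C$. ∎
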